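# Fixed-Dimensional Minimax Theory for Estimating $W_p$ with $1<p<d/2$, up to a Factor $2^{\log^* N}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the Wasserstein distance $W_p(P,Q)$ between arbitrary Borel probability measures on $[0,1]^d$ from samples of sizes $n$ and $m$. For $p>1$, $d>2p$ and $N:=n\wedge m$, we prove that the minimax absolute risk lies between constant multiples of

$$2^{-\log^* N}N^{-1/d}\qquad\text{and}\qquad N^{-1/d},$$

and that the minimax squared risk lies between constant multiples of their squares. Here $\log^*N$ is the number of times the logarithm must be applied to bring $N$ down to at most $1$. In this range, no estimator improves on the plug-in rate by a power of $\log N$, of $\log\log N$, or of any fixed iterate of the logarithm. This strengthens the lower bound $(N\log N)^{-1/d}$ of Niles-Weed and Rigollet. For $p>1$ it also disproves Churilov's claim that their bound is the exact rate.

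Under the same assumptions we determine, to within the same factor, the minimax absolute risk under the constraint $W_p(P,Q)\ge r$, uniformly in $0\le r\le1/8$. The lower bounds hold even when $Q$ is known.

**Keywords.** Wasserstein distance; minimax lower bounds; functional estimation; secret sharing; minimum-cost flows.

**MSC 2020.** Primary 62G05; Secondary 62C20, 49Q22.

## 1 Introduction

Write $\mathcal P_d$ for the Borel probability measures on $[0,1]^d$, $\Pi(P,Q)$ for the couplings of $P$ and $Q$, and $|\cdot|$ for the Euclidean norm. We observe independent i.i.d. samples of sizes $n$ and $m$ from $P,Q\in\mathcal P_d$ and wish to estimate

$$W_p(P,Q):=\Big(\inf_{\pi\in\Pi(P,Q)}\int|x-y|^p\,d\pi(x,y)\Big)^{1/p}.$$

Put $N:=n\wedge m$ and suppose $d>2p$. The distance between the two empirical measures has risk $O(N^{-1/d})$ [4]. Niles-Weed and Rigollet [11] proved the minimax lower bound $(N\log N)^{-1/d}$ and asked for the gap to be closed. Liang [9] independently obtained a slightly weaker bound for $p=1$. Comparable logarithmic gaps occur in the work of Manole and Niles-Weed [10] on transport costs and of Kato and Wang [8] on separated pairs.

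For the $L_1$ distance on a large alphabet, the best estimator does gain a logarithmic factor in sample size over plug-in [7]. Churilov [3, Theorem 2.2] asserts that the same happens here, so that the minimax rate is $(N\log N)^{-1/d}$ for all $p\ge1$ and $d>2p$. We show that this is false for every $p>1$, and that the true rate is extremely close to the other end of the gap.

**Informal main theorem.** Let $p>1$ and $d>2p$. Then

$$2^{-\log^*N}N^{-1/d}\ \lesssim_{d,p}\ \inf_{\widehat W}\sup_{P,Q\in\mathcal P_d}\mathbb E\big|\widehat W-W_p(P,Q)\big|\ \lesssim_{d,p}\ N^{-1/d}.$$

We do not determine the exact order within these bounds, and our construction does not cover $p=1$.

**Proof strategy and structural outputs.** We encode one sign in $P$ so that it has a large effect on transport cost but is nearly invisible in a sample. There are three steps.

1. *A finite metric space that hides a sign.* We build a transport problem with $K$ input signs. Its value reveals a hidden sign, although any $\exp((\log K)^c)$ of the inputs are independent of that sign.
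2. *Euclidean realization.* When $p>1$, many short moves cost much less than one long move. A chain of atoms common to $P$ and $Q$ therefore acts as a wire. In dimension at least three, wires can connect copies of a configuration according to any small metric space.
3. *Iteration.* Each use of the metric space halves the signal per unit volume and allows the size of the configuration to increase by one exponential. About $\log^*N$ uses suffice.

Several ingredients are classical. We use secret sharing [12], polynomial fingerprints [1], and testing between two mixtures [13]. We linearize Lipschitz functions by averaging over translations, as in [2, Chapter 7]; homogenization of transport on periodic graphs [5] is a related idea. The chain distance in Section 4 is a version of the Fermat distance [6]. The two devices for imposing a separation in Section 7 follow Kato and Wang [8].

**Organization of the paper.** Section 2 states the results. Section 3 constructs the metric space, and Section 4 develops the Euclidean wiring. Section 5 gives two operations on configurations, which Section 6 iterates. Section 7 deduces the minimax bounds.

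## 2 Main theorem and structural results

For $r\ge0$, define

$$\mathfrak M^{\rm abs}_{n,m,d,p}(r):=\inf_{\widehat W}\ \sup_{P,Q\in\mathcal P_d:\ W_p(P,Q)\ge r}\mathbb E\big|\widehat W-W_p(P,Q)\big|.$$

The unrestricted risk is $\mathfrak M^{\rm abs}_{n,m,d,p}:=\mathfrak M^{\rm abs}_{n,m,d,p}(0)$, and $\mathfrak M^{\rm sq}_{n,m,d,p}$ is its analogue for squared loss. Set

$$\beta:=p\wedge2,\qquad \psi_N(r):=N^{-\beta/d}\,(r+N^{-1/d})^{1-\beta}.$$

Thus $\psi_N(0)=N^{-1/d}$. Logarithms are natural, and $\log^*x$ is the least $j\ge0$ such that the $j$-fold logarithm of $x$ is at most $1$.

### 2.1 Previously known minimax envelopes

**Theorem 2.1 (Known bounds).** *Let $p\ge1$, $d>2p$ and $N\ge2$.*

*(i) $\mathfrak M^{\rm abs}_{n,m,d,p}\lesssim_{d,p}N^{-1/d}$ and $\mathfrak M^{\rm sq}_{n,m,d,p}\lesssim_{d,p}N^{-2/d}$.*

*(ii) $\mathfrak M^{\rm abs}_{n,m,d,p}(r)\lesssim_{d,p}\psi_N(r)$ for $0<r\le1/8$.*

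*(iii) $\mathfrak M^{\rm abs}_{N,N,d,p}\gtrsim_{d,p}(N\log N)^{-1/d}$.*

*Proof.* By [4, Theorem 1], the empirical measure satisfies $\mathbb EW_p^p(P_n,P)\lesssim n^{-p/d}$. Changing one observation changes $W_p^p(P_n,P)$ by at most $d^{p/2}/n$, so its variance is $O(1/n)$. Hence $\mathbb EW_p^{2p}(P_n,P)\lesssim n^{-2p/d}$. Jensen's inequality and the triangle inequality give (i).

Part (ii) is the upper bound of [8, Theorem 3.1], after scaling the cube into the unit ball. Part (iii) is [11, Theorem 11]. ∎

The lower bound accompanying (ii) in [8] is of order $\psi_{N\log N}(r)$.

### 2.2 Main results

**Theorem 2.2 (Unrestricted supercritical minimax bounds).** *Let $p>1$, $d>2p$ and $N=n\wedge m\ge2$. Then*

$$2^{-\log^*N}N^{-1/d}\lesssim_{d,p}\mathfrak M^{\rm abs}_{n,m,d,p}\lesssim_{d,p}N^{-1/d},$$

$$4^{-\log^*N}N^{-2/d}\lesssim_{d,p}\mathfrak M^{\rm sq}_{n,m,d,p}\lesssim_{d,p}N^{-2/d}.$$

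**Theorem 2.3 (Separated classes).** *Under the same assumptions, uniformly in $0\le r\le1/8$,*

$$2^{-\log^*N}\psi_N(r)\lesssim_{d,p}\mathfrak M^{\rm abs}_{n,m,d,p}(r)\lesssim_{d,p}\psi_N(r).$$

Both lower bounds come from the difficulty of deciding which of two known measures is closer to $P$.

**Theorem 2.4 (Two known references).** *Let $p>1$ and $d\ge3$. There are $c,C>0$, depending only on $d$ and $p$, with the following property. For every $N\ge2$ and $0\le r\le1/8$, there exist $Q_+,Q_-\in\mathcal P_d$ and finitely supported priors $\Pi_+,\Pi_-$ on $\mathcal P_d$ such that*

$$\mathrm{TV}\Big(\int P^{\otimes N}d\Pi_+(P),\ \int P^{\otimes N}d\Pi_-(P)\Big)\le\frac12.\tag{2.1}$$

*Moreover, for each sign $Y$ and every $P\in\operatorname{supp}\Pi_Y$,*

$$r\le W_p(P,Q_\pm)\le r+CN^{-1/d},\qquad W_p(P,Q_{-Y})-W_p(P,Q_Y)\ge c\,2^{-\log^*N}\psi_N(r).$$

**Remark 2.5.** Since $2^{\log^*N}=o((\log N)^{1/d})$, Theorem 2.2 contradicts the upper bound in [3, Theorem 2.2] for $p>1$. The argument in [3, Sections 11–12] expands the cost around pairs of dyadic cell centers and treats the zeroth-order term as deterministic. Minimizing that term over couplings is, however, the original transport problem on the grid, with unknown cell masses. Its estimation error is not controlled there.

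### 2.3 Proof architecture

The basic object is a *block*: a finite Euclidean configuration that sends a mass $I$ between two terminals, in a direction given by a hidden sign. Changing this flow costs at least $A$ per unit mass, so $IA$ measures the signal.

One operation combines blocks of equal sign. It almost preserves the total signal, but makes the sign easier to detect. A second operation combines blocks through the metric space of Section 3. It loses half of the signal and makes the sign far harder to detect. Both operations produce a block satisfying the same exact inequality, so the approximation errors of one stage are not amplified at later stages.

## 3 A finite metric space that hides a sign

Call a signed measure *balanced* if its total mass is zero. For a balanced measure $\eta$ on a finite metric space $(S,\mathsf d)$, put

$$\|\eta\|_S:=\max\Big\{\int f\,d\eta:\ f\text{ is 1-Lipschitz}\Big\}.$$

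By Kantorovich duality, this is the optimal transport cost between any two nonnegative measures whose difference is $\eta$.

A *circuit with $K$ slots* consists of:

- a finite metric space $S$ whose nonzero distances are at least $1$;
- $K$ ordered pairs $(s_{j,+},s_{j,-})$ at distance $1$, called slots, with repetitions allowed;
- an ordered pair $(o_+,o_-)$ of distinct points, called the output.

We write $\partial_j:=\delta_{s_{j,+}}-\delta_{s_{j,-}}$ and $\partial_o:=\delta_{o_+}-\delta_{o_-}$.

**Proposition 3.1 (Concealing circuit).** *Let $L$ be a sufficiently large integer, and let $R\ge e^{L^{24}}$ and $K\ge Re^{L^{24}}$ be integers. There exist a circuit with $K$ slots satisfying*

$$|S|\le K,\qquad \operatorname{diam}S\le2R,\qquad \mathsf d(o_+,o_-)=R,$$

*a balanced measure $\gamma$ on $S$ with $\gamma^+(S)\le1$, and laws $\pi_+,\pi_-$ on $\{\pm1\}^K$, such that:*

*(a) $\pi_+$ and $\pi_-$ have the same marginal on every set of fewer than $2^L$ coordinates.*

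*(b) For $Y=\pm1$ and $y\in\operatorname{supp}\pi_Y$, the function*

$$G(t):=\Big\|\gamma+\frac1K\sum_jy_j\partial_j-\frac{tY}R\,\partial_o\Big\|_S$$

*satisfies $G(t)\ge2-t$ for all real $t$, and $G(1/2)\le3/2+L^{-2}$.*

The proof occupies the rest of this section.

### 3.1 Iterated secret sharing

Let $\mathbb F$ be the field whose order $q$ is the power of two in $[L^6,2L^6)$. For a word $W=(w_1,\dots,w_l)$ over $\mathbb F$ and $x\in\mathbb F$, put $\operatorname{ev}_xW:=\sum_jw_jx^{l-j}$. The last letter is thus the constant term. If $W\ne W'$ have the same length $l\le5L^2$, then

$$q^{-1}\#\{x:\operatorname{ev}_xW=\operatorname{ev}_xW'\}\le5L^{-4}.\tag{3.1}$$

Consider the rooted tree of depth $2L$ in which each inner vertex $v$ has children $vx$, $x\in\mathbb F$. A *configuration* consists of a sign $\mathsf Y$ and a key $z_v^i\in\mathbb F$ for every vertex $v$ and every $0\le i\le L$. Let $\Omega$ be the finite set of configurations.

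Each vertex carries words $U_v^0,\dots,U_v^L$, called *registers*. A register consists of an inherited part followed by its key:

$$U_v^i:=(\hat U_v^i,z_v^i).$$

At the root, $\hat U^0$ is the letter $1$ if $\mathsf Y=1$ and the letter $0$ otherwise. The other inherited parts at the root are empty. At a child,

$$\hat U_{vx}^0:=U_v^0,\qquad \hat U_{vx}^i:=\big(U_v^i,\ \operatorname{ev}_xU_v^{i-1}\big)\quad(1\le i\le L).$$

The lengths of the registers do not depend on the configuration. At each vertex they sum to at most $(L+1)(4L+2)\le5L^2$.

**Lemma 3.2 (Secrecy).** *Let the keys be independent and uniform. For any set $\mathcal U$ of fewer than $2^L$ leaves, the law of $(U_u^L)_{u\in\mathcal U}$ does not depend on $\mathsf Y$.*

*Proof.* We prove the following by induction from the leaves. If $0\le j\le L$ and $\mathcal U$ consists of fewer than $2^j$ leaves below $v$, then the conditional law of $(U_u^L)_{u\in\mathcal U}$ given $(\hat U_v^i)_{0\le i\le L}$ depends only on $(\hat U_v^i)_{i>L-j}$.

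This is clear if $j=0$ or $v$ is a leaf. Otherwise, choose a child $vx_*$ such that every other child has fewer than $2^{j-1}$ members of $\mathcal U$ below it. Given the registers at $v$, the subtrees of the children are independent.

Apply the induction hypothesis with $j$ at $vx_*$ and with $j-1$ at the other children. The joint law then depends only on $(U_v^i)_{i>L-j}$ and the single value $\operatorname{ev}_{x_*}U_v^{L-j}$. The key $z_v^{L-j}$ makes this value uniform and independent of those registers. This completes the induction.

At the root, take $j=L$. The inherited parts with $i>0$ are empty, which proves the lemma. ∎

### 3.2 A bounded telescoping sum

Fix a configuration $\omega$ and let $Y$ be its sign. Define two families of functions on $\Omega$:

- $\mathsf a_{v,i}$ is the indicator that $(U_v^i,\dots,U_v^L)$ takes the same value as at $\omega$, for $0\le i\le L$;
- $\mathsf b_{v,i}$ is the corresponding indicator for $(\hat U_v^i,\dots,\hat U_v^L)$, for $1\le i\le L$.

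Registers only grow, so

$$\mathsf a_{vx,i}\le\mathsf b_{vx,i}\le\mathsf a_{v,i}\qquad(1\le i\le L).\tag{3.2}$$

For a leaf $u$ with path $v_0,\dots,v_{2L}=u$ from the root, put

$$\Sigma_u:=\frac1L\sum_{k=0}^{L-1}\sum_{i=0}^{L-1}\big(\mathsf b_{v_{k+i+1},\,i+1}-\mathsf a_{v_{k+i},\,i}\big).$$

**Lemma 3.3 (Agreement inequalities).** *For every inner vertex $v$, every $0\le i<L$, and every leaf $u$,*

$$\Big\|\frac1q\sum_x\mathsf b_{vx,i+1}-\mathsf a_{v,i}\Big\|_\infty\le5L^{-4},\tag{3.3}$$

$$\Big\|\mathsf a_{u,L}+1-\frac Y2\mathsf Y-\Sigma_u\Big\|_\infty\le\frac32.\tag{3.4}$$

*Proof.* The function $\mathsf b_{vx,i+1}$ equals $\mathsf a_{v,i+1}$ times the indicator that $\operatorname{ev}_xU_v^i$ takes the same value as at $\omega$. Hence (3.3) follows from (3.1).

For fixed $k$, the inner sum in $\Sigma_u$ equals

$$\mathsf b_{v_{k+L},L}-\mathsf a_{v_k,0}+\sum_{i=1}^{L-1}\big(\mathsf b_{v_{k+i},i}-\mathsf a_{v_{k+i},i}\big).$$

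Let $E:=(1+Y\mathsf Y)/2$ be the indicator that $\mathsf Y=Y$. Register $0$ contains the sign, so $\mathsf a_{v_k,0}\le E$. By (3.2), the displayed expression is therefore at least $\mathsf a_{u,L}-E$.

For an upper bound, fix $1\le i<L$ and sum over $k$. By (3.2),

$$\sum_{k=0}^{L-1}\big(\mathsf b_{v_{k+i},i}-\mathsf a_{v_{k+i},i}\big)\le\sum_{k=0}^{L-1}\big(\mathsf a_{v_{k+i-1},i}-\mathsf a_{v_{k+i},i}\big)\le1.$$

Thus $\mathsf a_{u,L}-E\le\Sigma_u\le2$. It follows that $\mathsf a_{u,L}-E-\Sigma_u$ takes values in $[-3,0]$. Adding $3/2$ gives (3.4). ∎

### 3.3 The metric space

The *features* of a word-valued function $W$ on $\Omega$ are the $q^2$ functions $\chi(\operatorname{ev}_xW)$, where $x\in\mathbb F$ and $\chi$ is an additive character of $\mathbb F$. They take values in $\{\pm1\}$ and include the constant $\mathbf1$. The features of a vertex are those of the $2L+1$ concatenated words used to define $\mathsf a_{v,i}$ and $\mathsf b_{v,i}$.

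For an inner vertex $v$, let $\mathcal G_v$ list $\mathsf Y$ and all features of $v$, of its ancestors, and of its children. These lists do not depend on $\omega$, and

$$|\mathcal G_v|\le1+(2L+q)(2L+1)q^2\le L^{20}.$$

We work in $\mathbb Z^\Omega$ with the supremum norm. Put $R_t:=L^{40(2L-t)}$. For an inner vertex $v$ with path $v_0,\dots,v_t=v$, define the random point

$$\Xi_v:=B\,\mathsf Y+\sum_{l=0}^t\sum_{g\in\mathcal G_{v_l}}B_{v_l,g}\,g.$$

All coefficients are independent. The coefficient $B$ is uniform on $\{0,\dots,R-1\}$, and $B_{v_l,g}$ is uniform on $\{0,\dots,R_l-1\}$.

Given a 1-Lipschitz function $f$ on $\mathbb Z^\Omega$, set

$$D_v(g):=\mathbb E\big[f(\Xi_v+g)-f(\Xi_v)\big].$$

We apply $D_v$ term by term to formal linear combinations of features and $\mathsf Y$. The norm of such a combination means the supremum norm of the function it represents.

**Lemma 3.4 (Approximate linearity and consistency).** *Let $v$ be an inner vertex.*

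*(i) If $\Phi=b^{-1}\sum_{l=1}^J\pm g_l$ with $g_l\in\mathcal G_v$, $J\le L^{20}$ and $b\ge q^2$, then $D_v(\Phi)\le\|\Phi\|_\infty+2L^{-12}$.*

*(ii) If $g\in\mathcal G_v$ and $v'$ is an inner descendant of $v$, then $|D_{v'}(g)-D_v(g)|\le4L^{-20}$.*

*(iii) $|D_v(\mathsf Y)-(f(R\mathsf Y)-f(0))/R|\le4L^{-20}$.*

*Proof.* Let $t$ be the depth of $v$. Translation by a member of $\mathcal G_v$ changes the law of $\Xi_v$ by at most $1/R_t$ in total variation.

For (i), telescope $\mathbb E[f(\Xi_v+b\Phi)-f(\Xi_v)]$ into $J$ increments. The $l$th is $\pm\mathbb E[f(\Xi_v+w+g_l)-f(\Xi_v+w)]$, where $w$ is a signed sum of at most $J$ members of $\mathcal G_v$. The integrand is bounded by $1$, so this differs from $\pm D_v(g_l)$ by at most $2J/R_t$. Consequently $bD_v(\Phi)\le b\|\Phi\|_\infty+2J^2/R_t$. Since $R_t\ge L^{40}$, the last term is at most $2$.

For (ii), the increment $\Xi_{v'}-\Xi_v$ is independent of $\Xi_v$ and has norm at most $2L^{20}R_{t+1}=2L^{-20}R_t$. This also bounds the absolute value of $\varphi(z):=\mathbb Ef(z+\Xi_{v'}-\Xi_v)-f(z)$. Therefore

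$$|D_{v'}(g)-D_v(g)|=|\mathbb E\varphi(\Xi_v+g)-\mathbb E\varphi(\Xi_v)|\le2\|\varphi\|_\infty/R_t\le4L^{-20}.$$

For (iii), apply the same argument to $B\mathsf Y$ and $\Xi_v$, using $R\ge L^{40}R_0$. The mean of $f(B\mathsf Y+\mathsf Y)-f(B\mathsf Y)$ telescopes to $(f(R\mathsf Y)-f(0))/R$. ∎

*Proof of Proposition 3.1.* For a leaf $u$, let $\Xi_u$ and $D_u$ denote the objects attached to its parent. Choose a uniform leaf $u$, a uniform feature $g$ of $U_u^L$, and a point $\Xi$ with the law of $\Xi_u$. To this outcome associate the slot $(\Xi+g,\Xi)$. In configuration $\omega$, give that slot the sign $g(\omega)$.

The number of possible outcomes is at most

$$q^{2L+2}R\prod_{t<2L}R_t^{L^{20}}\le Re^{L^{23}}.$$

By rounding, we can fix a list of $K$ outcomes whose empirical law is within $Re^{L^{23}}/K\le L^{-3}$ of the outcome law in $\ell_1$. These are our slots.

Put $o_+:=R\mathsf Y$, $o_-:=0$ and $\gamma:=\mathbb E[\delta_{\Xi+\mathbf1}-\delta_\Xi]$. Let $S$ consist of $o_\pm$ and all possible points $\Xi$ and $\Xi+g$. Then $|S|\le K$. Every point of $S$ is within $2L^{20}R_0+1\le R/2$ of the segment $[o_-,o_+]$, so $\operatorname{diam}S\le2R$.

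Let $\pi_Y$ be the law of the slot signs when $\mathsf Y=Y$ and the keys are uniform. Each slot sign is a function of one register $U_u^L$, so Lemma 3.2 gives (a).

For (b), fix a configuration $\omega$ of sign $Y$ that produces $y$. The evaluation map $z\mapsto z(\omega)$ is 1-Lipschitz. Its integrals against $\gamma$, $y_j\partial_j$ and $Y\partial_o/R$ all equal $1$. Hence $G(t)\ge2-t$.

It remains to bound $G(1/2)$. For a word $W$ of length at most $5L^2$, consider the combination $q^{-2}\sum_gg(\omega)g$ over its features. By orthogonality of characters, it represents the fraction of $x\in\mathbb F$ for which $\operatorname{ev}_xW=\operatorname{ev}_xW(\omega)$. By (3.1), it is uniformly within $5L^{-4}$ of the indicator of $W=W(\omega)$. Write $\tilde{\mathsf a},\tilde{\mathsf b},\tilde\Sigma_u$ for the combinations obtained by replacing each agreement indicator in this way.

Take a 1-Lipschitz function $f$ on $S$ and extend it to a 1-Lipschitz function on $\mathbb Z^\Omega$. By the choice of slots and Lemma 3.4(iii), its integral against the measure defining $G(1/2)$ is

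$$\operatorname{avg}_u D_u\Big(\tilde{\mathsf a}_{u,L}+\mathbf1-\frac Y2\mathsf Y\Big)+O(L^{-3}).$$

Apply Lemma 3.4(i), with $b=2Lq^2$ and $J\le b(2L+3)$, to the combination corresponding to (3.4). This gives

$$D_u\Big(\tilde{\mathsf a}_{u,L}+\mathbf1-\frac Y2\mathsf Y\Big)\le\frac32+D_u(\tilde\Sigma_u)+O(L^{-3}).$$

Now consider one term $\tilde{\mathsf b}_{v_{t+1},i+1}-\tilde{\mathsf a}_{v_t,i}$ of $\tilde\Sigma_u$. By Lemma 3.4(ii), replacing $D_u$ by $D_{v_t}$ changes its value by at most $8L^{-20}$. Averaging over the child of $v_t$ then gives

$$D_{v_t}\Big(\frac1q\sum_x\tilde{\mathsf b}_{v_tx,i+1}-\tilde{\mathsf a}_{v_t,i}\Big)\le15L^{-4}+2L^{-12},$$

by (3.3) and Lemma 3.4(i) with $b=q^3$ and $J=2q^3$. There are $L^2$ such terms, each of weight $1/L$. Thus $\operatorname{avg}_uD_u(\tilde\Sigma_u)\le O(L^{-3})$, and $G(1/2)\le3/2+L^{-2}$ for large $L$. ∎

## 4 Euclidean blocks and their assembly

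### 4.1 Admissible costs and flows

In Sections 4–6, fix $d\ge3$, $\beta\in(1,2]$ and $c_0>0$. Call a convex function $h:\mathbb R^d\to[0,\infty)$ *admissible* if $h(0)=0$, its restrictions to the first two coordinate axes are even, and

$$h(z)\le1\quad(|z|\le1),\qquad h(z)\ge c_0|z|^\beta\quad(|z|\ge1).$$

Fix such an $h$, and write $\mathrm{OT}_h$ for the optimal transport cost associated with $h(x-y)$. All constants in these sections depend only on $d,\beta,c_0$.

Let $X\subset\mathbb R^d$ be finite. A *hop* from $x$ to $y$ costs $h(x-y)$. Let $\varrho_X(x,y)$ be the least total cost of a chain of hops in $X$ from $x$ to $y$.

A *flow* is a function $J:X^2\to[0,\infty)$, with cost $\sum J(x,y)h(x-y)$. Its inflow at $x$ is $\sum_yJ(y,x)$, and its divergence is outflow minus inflow. For balanced $\xi$, let $T_X(\xi)$ be the least cost of a flow with divergence $\xi$. Path decomposition and linear programming duality give

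$$T_X(\xi)=\min_{\pi\in\Pi(\xi^+,\xi^-)}\int\varrho_X\,d\pi=\max\Big\{\int f\,d\xi:\ f(x)-f(y)\le h(x-y)\text{ on }X^2\Big\}.\tag{4.1}$$

In particular, $T_X$ is convex and subadditive. Routing along simple shortest chains gives an optimal flow whose inflow at each point is at most $\xi^+(X)$.

**Lemma 4.1 (From flows to couplings).** *Suppose an optimal flow for $\xi$ has inflow bounded pointwise by a measure $\nu$ on $X$. Then $\nu+\xi\ge0$ and $\mathrm{OT}_h(\nu+\xi,\nu)=T_X(\xi)$.*

*Proof.* Add to the flow the diagonal measure given by $\nu$ minus the inflow. The result is a coupling of $\nu+\xi$ and $\nu$ with the same cost. Conversely, every such coupling is a flow with divergence $\xi$. ∎

### 4.2 Blocks

Put

$$\kappa:=\frac{\beta-1}{20},\qquad a:=1+10\kappa\in(1,3/2],\qquad \sigma(\ell):=\ell^{1-4\kappa}.$$

All side lengths below are at least a large constant $\ell_0$. Since $\sigma(\ell)^\beta\ge\ell^{a+2\kappa}$, we may assume that

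$$|z|\ge\sigma(\ell)\quad\Longrightarrow\quad h(z)\ge30\,\ell^{a+\kappa}.\tag{4.2}$$

The *terminals* of the cube $[0,\ell]^d$ are the points

$$x_\pm:=\big(\tfrac12\pm\tfrac14\big)\ell e_1+\tfrac\ell2(e_3+\dots+e_d).$$

Both have second coordinate zero. Put $\Delta:=\delta_{x_+}-\delta_{x_-}$.

**Definition 4.2 (Block).** A block of side $\ell$ consists of a finite set $X\subset[0,\ell]^d$ containing the terminals, a nonnegative measure $\nu$ on $X$, numbers $I>0$ and $A\in[\ell^a,8\ell^a]$, and a finite set of states. Each state $\omega$ has a sign $Y=Y(\omega)$ and a balanced measure $\xi_\omega$ on $X$, called its supply. Priors $\Pi_\pm$ are given on the states of sign $\pm1$. We require the following.

- **(B1)** Every point of $X$ at distance less than $\sigma(\ell)$ from the boundary of the cube lies on one of the segments $x_\pm+[0,\sigma(\ell)]e_2$.
- **(B2)** $\varrho_X\le\ell^{a+\kappa}$.
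- **(B3)** With $c(\omega):=T_X(\xi_\omega-YI\Delta)$, we have
$$T_X(\xi_\omega-i\Delta)\ge c(\omega)+A|i-YI|\qquad\text{for all }i\in\mathbb R.$$
- **(B4)** Some optimal flow for $\xi_\omega-YI\Delta$ has inflow at most $\nu$.
- **(B5)** The third coordinate has integral zero against $\xi_\omega$.

The *weight* of the block is $M:=\max\{\nu(X),\max_\omega c(\omega)\}$.

To *discretize* a finite union of segments, we keep all endpoints and junctions and subdivide each resulting piece into as few equal steps of length at most $1$ as possible.

**The elementary block.** Take $\ell=\ell_0$, $A=\ell^a$, $I=1$ and $\nu=0$, with two states $\xi_\pm=\pm\Delta$. From each terminal draw a segment of length $\ell/2$ in direction $e_2$, and join the two far ends. Remove from the joining segment a central open interval of length $g$, where $h(ge_1)=A$. By (4.2), such a $g\le\sigma(\ell)$ exists. Discretize to obtain $X$.

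A hop between the two halves either crosses the gap along the joining segment or has length at least $\ell/4$. In both cases it costs at least $A$. This proves (B3), with $c(\omega)=0$. Also $\varrho_X\le A+O(\ell)$, and the other conditions are immediate.

### 4.3 Assembly along a circuit

**Proposition 4.3 (Assembly).** *Take a block of side $\ell$ and a circuit with $K=k^d$ slots, where $k\ge2$ is an integer and $K,|S|,\operatorname{diam}S\le\ell^\kappa$. Let $0\le H\le A\ell^\kappa$, and put*

$$\ell':=k\ell(1+3\ell^{-2\kappa}),\qquad \zeta:=\ell^{1+3\kappa}\le A\ell^{-7\kappa}.$$

*There is a set $X'\subset[0,\ell']^d$ satisfying (B1) that is the union of $K$ disjoint translates $X_j$ of $X$, a set $Z=\bigsqcup_{s\in S}Z_s$, and the terminals $x'_\pm$ of the new cube. It has the following properties.*

*(i) The set $X_j\cap Z$ consists of the two terminals of $X_j$, which lie in $Z_{s_{j,+}}$ and $Z_{s_{j,-}}$ respectively. There are points $u_\pm=x'_\pm+\lambda e_2\in Z_{o_\pm}$ with $h(\lambda e_2)=H$, where $\lambda=0$ if $H=0$. Some hyperplane orthogonal to $e_3$ meets every $Z_s$.*

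*(ii) $|Z|\le\zeta$ and $\varrho_{Z_s}\le\zeta$. For $x\in Z_s$ and $y\in Z_{s'}$,*

$$0\le\varrho_Z(x,y)-(A-\zeta)\,\mathsf d(s,s')\le\zeta.\tag{4.3}$$

*(iii) $\varrho_{X'}\le2\ell^{a+\kappa}+A\operatorname{diam}S+2H$.*

*(iv) Give $X_j$ a state $\omega_j$ of sign $y_j$, and let $\Delta_j$ be its translate of $\Delta$. For every balanced $\eta$ on $Z$ and all real $b_\pm$,*

$$\begin{aligned}&T_{X'}\Big(\sum_j\xi_{\omega_j}+\eta+\sum_\pm b_\pm(\delta_{x'_\pm}-\delta_{u_\pm})\Big)\\&\qquad=\sum_jc(\omega_j)+T_Z\Big(\eta+I\sum_jy_j\Delta_j\Big)+H(|b_+|+|b_-|).\end{aligned}\tag{4.4}$$

*In particular, adding optimal flows for the terms on the right gives an optimal flow on $X'$.*

*Proof.* **Layout.** Put $\sigma:=\sigma(\ell)$, $w:=\ell^{1-2\kappa}$ and $\Lambda:=\ell+w$. We work in the cube $[-kw,k\Lambda+kw]^d$, which has side $\ell'$, and translate at the end.

Divide $[0,k\Lambda]^d$ into $K$ cells of side $\Lambda$. In coordinates relative to the $j$th cell, place $X_j$ in $[w,\Lambda]^d$. Give the points $s\in S$ distinct offsets $\theta_s\in\{\sigma,2\sigma,\dots,|S|\sigma\}$. All offsets are at most $w/2$. For each $s$ we build a connected union of segments, its *conductor*, from the following parts.

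- *Grid.* The grid of $s$ consists of the points of $[0,k\Lambda]^d$ with at least $d-1$ coordinates in $\theta_s+\Lambda\mathbb Z$.

- *Spurs.* Put $\mu:=w+\ell/2$. In the coordinates of a cell, the spur of $s$ at position $\alpha$ is the polygonal path
$$(\alpha,\theta_s,\theta_s,\dots,\theta_s)\to(\alpha,\theta_s,\mu,\dots,\mu)\to(\alpha,w,\mu,\dots,\mu).$$
In cell $j$, add the spur of $s_{j,\pm}$ at position $w+(\frac12\pm\frac14)\ell$. Its tip is the corresponding terminal of $X_j$.

- *Contacts.* In the first cell, choose $|S|(|S|-1)$ positions in $w+[\ell/3,2\ell/3]$, spaced $3\sigma$ apart. They fit because $|S|^2\sigma\le w$. Assign two consecutive positions to each unordered pair $\{s,s'\}$, and put a spur of $s$ at one and a spur of $s'$ at the other. Join their tips by a segment and remove a central open interval of length $g$, where
$$h(ge_1)=(A-\zeta)\,\mathsf d(s,s').$$
By (4.2), such a $g\le\sigma$ exists. Each half of the segment belongs to the conductor of its spur.

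- *Leads.* Take the line parallel to $e_2$ in the grid of $o_-$ whose other coordinates all equal $\theta_{o_-}$. Take the analogous line for $o_+$, translated by $(k-1)\Lambda e_1$. Extend each line until its second coordinate is $-kw/2$. Continue straight to $x'_\pm+(kw/2)e_2$, and then to $u_\pm=x'_\pm+\lambda e_2$. Here $\lambda\le\sigma$ is chosen as in (i), using (4.2).

Let $Z_s$ be the discretized conductor of $s$. Then $|Z|\lesssim(K|S|+|S|^2)\ell$, so $|Z|\le\zeta$. Any two points of $Z_s$ are joined within $Z_s$ by at most $|Z_s|$ hops of length at most $1$. Hence $\varrho_{Z_s}\le|Z_s|\le\zeta$.

No conductor enters the interior of a cube containing an $X_j$. Together with (B1), this gives the first assertion of (i). The contact tips supply the hyperplane. Everything except the last legs of the leads and the points $x'_\pm$ is at distance at least $kw/2\ge\sigma(\ell')$ from the outer boundary. Thus $X'$ satisfies (B1).

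**Separation.** We claim that points of different conductors are at distance at least $\sigma$, unless both lie on the same contact segment.

Let $s\ne s'$. Every point on the grid, a spur or a contact half of $s$ has two coordinates at distance at least $\sigma$ from $\theta_{s'}+\Lambda\mathbb Z$. For the grid this uses $d\ge3$. For spurs and contacts, use the first coordinate together with the second or third. A point of the grid of $s'$ has all but one coordinate in $\theta_{s'}+\Lambda\mathbb Z$, so the two points are $\sigma$-separated.

Spurs and contacts in different cells are separated because their relative coordinates lie in $[\sigma,\Lambda]$. Within a cell, the first coordinate separates them, apart from the stated exception.

The first leg of a lead extends a grid line, so it is separated from the other grids. It has nonpositive second coordinate, which separates it from spurs and contacts. The other legs have second coordinate at most $-kw/2$. Finally, the first coordinate is at most $k\Lambda/4$ on one lead and at least $k\Lambda/2$ on the other. This proves the claim.

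By (4.2) and the choice of gaps, every hop from $Z_s$ to $Z_{s'}$ now costs at least $(A-\zeta)\mathsf d(s,s')$. The triangle inequality in $S$ gives the lower bound in (4.3). Following the two conductors and crossing their contact gives the upper bound. This proves (ii).

**No shortcuts.** Call $X_1,\dots,X_K$, $Z$, $\{u_+,x'_+\}$ and $\{u_-,x'_-\}$ the *pieces*. Call a hop *internal* if its endpoints lie in one piece. Any two points of $X'$ are joined by internal hops of total cost at most

$$2\ell^{a+\kappa}+A\operatorname{diam}S+2H\le26\,\ell^{a+\kappa}.$$

This proves (iii). By (4.2), it also shows that a hop of length at least $\sigma$ can be replaced by internal hops at no extra cost.

Consider a shorter hop that is not internal. Suppose one endpoint lies in $X_j$. The other is outside the interior of the cube of $X_j$. By (B1), the first endpoint lies on the inward normal segment at a terminal, and the second is within $2\sigma$ of that terminal. By the layout, the second endpoint must lie on the last leg of the terminal's spur. The terminal therefore lies between the two endpoints.

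In the remaining case, one endpoint is $x'_\pm$ and the other is on the last leg of its lead, so $u_\pm$ lies between them. Convexity and $h(0)=0$ give $h((s+t)v)\ge h(sv)+h(tv)$ for $s,t\ge0$. In both cases, splitting the hop at the intermediate point produces two internal hops at no extra cost.

**The cost formula.** We may therefore restrict to flows that are sums of flows on the pieces. The piece $X_j$ meets the others only in its terminals, so its flow has divergence $\xi_{\omega_j}-i_j\Delta_j$ for some real $i_j$. The left side of (4.4) consequently equals

$$\min_{i\in\mathbb R^K}\Big\{\sum_jT_{X_j}(\xi_{\omega_j}-i_j\Delta_j)+T_Z\Big(\eta+\sum_ji_j\Delta_j\Big)\Big\}+H(|b_+|+|b_-|).$$

By (4.3), $T_Z(\pm\Delta_j)\le A$. Thus the $T_Z$ term is $A$-Lipschitz in each $i_j$. Property (B3) shows that the minimum is attained at $i_j=y_jI$. ∎

We record a consequence of (4.1) and (4.3). If $\eta$ is balanced on $Z$ and $\bar\eta(s):=\eta(Z_s)$, then

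$$(A-\zeta)\|\bar\eta\|_S\le T_Z(\eta)\le(A-\zeta)\|\bar\eta\|_S+\zeta\,\eta^+(Z).\tag{4.5}$$

Indeed, every coupling of $\eta^+$ and $\eta^-$ projects to $S$, and every coupling of their projections lifts to $Z$.

## 5 Replication and concealment

Every block we construct contains some number $V$ of elementary blocks. Its supply is a fixed measure plus the supplies of these elementary blocks, so it depends on the state only through their $V$ signs.

Reveal each elementary sign independently with probability $\rho:=\ell_0^{-2}$. The *leakage* $\varepsilon$ of a block is the total variation distance between the laws of the revealed data under $\Pi_+$ and $\Pi_-$. The elementary block has leakage $\rho$.

Both operations below use Proposition 4.3, from which we keep the notation $\ell'$ and $\zeta$. In both, $V'=KV$.

### 5.1 Replication

**Lemma 5.1 (Replication).** *With $k=2$ and $K=2^d$, any block yields a block of side $\ell'$ such that*

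$$I'A'=(1-2\zeta/A)\,KIA,\qquad M'\le KM+2KI\zeta,\qquad \varepsilon'\le K\varepsilon.$$

*Proof.* Let $R=1$ if $A\ge4\ell^a$, and let $R=4$ otherwise. Take $S=\{0,\dots,R\}\subset\mathbb R$, with $K/R$ slots on each pair $(s,s-1)$ and output $(R,0)$. Assemble with $H=0$, and put

$$I':=KI/R,\qquad A':=R(A-2\zeta).$$

The ratio $A'/\ell'^a$ equals $RA/\ell^a$ times a number in $[1/4,1/2]$, so it lies in $[1,8]$.

A new state of sign $Y$ is a tuple of old states of sign $Y$, with prior $\Pi_Y^{\otimes K}$ and supply $\xi':=\sum_j\xi_{\omega_j}$. Conditions (B1) and (B5) are immediate. Condition (B2) follows from Proposition 4.3(iii), since $2\ell^{a+\kappa}+4A\le(2\ell)^{a+\kappa}$ for large $\ell$.

Put $\eta:=Y(I\sum_j\Delta_j-I'\Delta')$. By (4.4),

$$T_{X'}\big(\xi'-(YI'+t)\Delta'\big)=\sum_jc(\omega_j)+T_Z(\eta-t\Delta').$$

The restriction $\eta_s$ of $\eta$ to each $Z_s$ is balanced. Choose an optimal dual function $f_s$ for $T_{Z_s}(\eta_s)$. Since $\varrho_{Z_s}\le\zeta$, we may take its values in $[0,\zeta]$.

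For either choice of sign, the function equal to $f_s\pm(A-2\zeta)s$ on $Z_s$ is feasible in (4.1). Indeed, its increment between different conductors is at most $\zeta+(A-2\zeta)|s-s'|\le(A-\zeta)|s-s'|$. Hence

$$T_Z(\eta-t\Delta')\ge\sum_sT_{Z_s}(\eta_s)+A'|t|\ge T_Z(\eta)+A'|t|,$$

which is (B3).

Since $\eta^+(Z)\le2KI$, condition (B4) holds if $\nu'$ is the sum of the translated measures $\nu$ and a mass $2KI$ at every point of $Z$. By (4.5), $T_Z(\eta)\le2KI\zeta$. This gives the bound on $M'$. The leakage bound is subadditivity of total variation for products. ∎

### 5.2 Concealment

**Lemma 5.2 (Concealment).** *Suppose a block has leakage $\varepsilon\le\ell^{-2}$. Put*

$$k:=\lfloor\ell^{\kappa/d}\rfloor,\qquad K:=k^d,\qquad L:=\lfloor(\log k)^{1/24}\rfloor.$$

*Then there is a block of side $\ell'$ such that*

$$I'A'=\tfrac12(1-2/L)^2(1-\zeta/A)\,KIA,\qquad M'\le KM+3KIA,\qquad \varepsilon'\le\ell^{-2^L}.$$

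*Proof.* Put $R:=\lceil2\ell'^a/A\rceil$. Then $R\asymp k^a$ and $2\ell'^a\le RA\le3\ell'^a$. Since $1<a\le3/2$ and $d\ge3$, both $R$ and $K/R$ are at least $k\ge e^{L^{24}}$.

Take the circuit of Proposition 3.1 and assemble with $H:=RA$. The hypotheses of Proposition 4.3 hold because $2R\le K\le\ell^\kappa$. Set

$$I':=\Big(\frac12-\frac1L\Big)\frac{KI}R,\qquad A':=\Big(1-\frac2L\Big)R(A-\zeta)\in[\ell'^a,8\ell'^a].$$

To draw a new state of sign $Y$, first draw $y\sim\pi_Y$, and then draw independent old states $\omega_j\sim\Pi_{y_j}$. Lift $\gamma$ to a measure $\tilde\gamma$ on $Z$, using one point of each $Z_s$ in the hyperplane of Proposition 4.3(i). Define the new supply by

$$\xi':=\sum_j\xi_{\omega_j}+KI\tilde\gamma+I'\sum_\pm(\delta_{x'_\pm}-\delta_{u_\pm}).$$

Conditions (B1) and (B5) hold by construction. Condition (B2) holds because $2\ell^{a+\kappa}+4RA\le\ell'^{a+\kappa}$.

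**The exact inequality.** Define the convex function

$$\Psi(i):=T_Z\Big(KI\tilde\gamma+I\sum_jy_j\Delta_j-iY(\delta_{u_+}-\delta_{u_-})\Big).$$

It is $RA$-Lipschitz by (4.3). Formula (4.4) gives

$$T_{X'}(\xi'-iY\Delta')=\sum_jc(\omega_j)+\Psi(i)+H\big(|I'-i|+|I'+i|\big).\tag{5.1}$$

For $0\le i\le KI/(2R)$, the measure defining $\Psi(i)$ has positive mass at most $3KI$. Also $3\zeta/(A-\zeta)\le L^{-2}$. Thus (4.5) and Proposition 3.1(b) give

$$\Psi(I')\ge KI(A-\zeta)\Big(\frac32+\frac1L\Big),\qquad \Psi\Big(\frac{KI}{2R}\Big)\le KI(A-\zeta)\Big(\frac32+\frac2{L^2}\Big).$$

The chord between these two points has slope at most $-A'$. By convexity,

$$\Psi(i)\ge\Psi(I')+A'(I'-i)\qquad(i\le I').$$

The last term of (5.1) attains its minimum at $I'$, so (B3) holds for $i\le I'$. For $i\ge I'$, that term has slope $2RA$, while $\Psi$ has slope at least $-RA$. Since $RA\ge A'$, (B3) holds on this side as well.

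**Weight.** Let $\nu'$ be the sum of the translated measures $\nu$ and a mass $4KI$ at every point of $Z\cup\{x'_\pm\}$. This covers an inflow of at most $3KI$ from the flow on $Z$, and of at most $2I'\le KI$ from the terminal gaps. Hence (B4) holds. The added mass is at most $4KI(\zeta+2)\le KIA$.

The Lipschitz bound gives $\Psi(I')\le\Psi(KI/(2R))+KIA/L\le2KIA$. Also $2HI'\le KIA$. Therefore $M'\le KM+3KIA$.

**Leakage.** Write the two laws of the revealed data of an old block as $\mathbb P\pm\mathbb D$, so that $\|\mathbb D\|_1=\varepsilon$. The new laws are

$$\mathbb E_{y\sim\pi_\pm}\bigotimes_{j=1}^K(\mathbb P+y_j\mathbb D).$$

Expand the products. By Proposition 3.1(a), all terms with fewer than $2^L$ factors $\mathbb D$ agree. Since $K\varepsilon\le1/\ell$,

$$\varepsilon'\le\sum_{l\ge2^L}\binom Kl\varepsilon^l\le\sum_{l\ge2^L}\frac{(K\varepsilon)^l}{l!}\le\ell^{-2^L}.\qquad∎$$

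## 6 Iteration and the hard family

**Proposition 6.1 (Blocks of every size).** *For every $\ell_*\ge\ell_0$, there is a block of side $\ell\in[\ell_*,3\ell_*]$ with*

$$V\asymp\ell^d,\qquad M\lesssim V,\qquad 2^{-\log^*\ell}\,V\lesssim IA\lesssim V,\qquad \varepsilon\le2^{-d-2}.$$

*Proof.* Start from the elementary block and proceed in stages. Stage $g\ge0$ begins with a block of side $\ell_g$ and leakage at most $\ell_g^{-2}$. Apply Lemma 5.2, and call its parameter $L_g$. Then apply Lemma 5.1 until the side first exceeds $\ell_g^{\,2^{L_g/2}}$. Call the resulting side $\ell_{g+1}$.

Each replication multiplies the side by a factor in $[2,3]$ and the leakage by at most $2^d$. Every block produced in stage $g$ therefore has side $\ell\le3\ell_g^{\,2^{L_g/2}}$ and leakage

$$\varepsilon\le\ell^d\,\ell_g^{-2^{L_g}}\le\ell^{-2}.$$

So the construction continues indefinitely.

For large $\ell_0$, we have $L_g\ge(\log\ell_g)^{1/25}$. Put $w_g:=(\log\ell_g)^{1/50}$. Since $\log\ell_{g+1}\ge2^{L_g/2}$,

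$$w_{g+1}\ge\exp(w_g^2/150)\ge e^{w_g}.$$

It follows that $\sum_g1/L_g$ is bounded. It also follows that a block of side $\ell$ in the sequence has used at most $\log^*\ell$ concealment steps.

Given $\ell_*$, take the last block in the sequence whose side $\bar\ell$ is at most $\ell_*$. The next side is at most $3\bar\ell^{\,1+\kappa/d}$, so this number also bounds $\ell_*$. Replicate the chosen block until its side $\ell$ first exceeds $\ell_*$. The resulting leakage is at most

$$(3\ell_*/\bar\ell)^d\,\bar\ell^{-2}\le9^d\,\bar\ell^{\,\kappa-2}\le2^{-d-2}.$$

Along this sequence of operations the side at least doubles at every step. The quantities $\ell^{-2\kappa}$ and $\zeta/A\le\ell^{-7\kappa}$ therefore have bounded sums. The formula for $\ell'$ gives $V\asymp\ell^d$. Lemmas 5.1 and 5.2 give

$$IA/V\asymp2^{-g}$$

at every block that has used $g$ concealment steps.

Finally, a replication increases $M/V$ by at most $2\ell^{-7\kappa}IA/V$, and a concealment increases it by at most $3IA/V$. Both series are bounded, so $M\lesssim V$. ∎

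**Proposition 6.2 (Hard family for an admissible cost).** *There is a constant $C_1$ such that, for every admissible $h$ and every $N\ge2$, there exist probability measures $Q_\pm$ on $[0,C_1N^{1/d}]^d$ and finitely supported priors $\Pi_\pm$ on such measures that satisfy (2.1). For each sign $Y$ and every $P\in\operatorname{supp}\Pi_Y$,*

$$\mathrm{OT}_h(P,Q_\pm)\lesssim1,\qquad \mathrm{OT}_h(P,Q_{-Y})-\mathrm{OT}_h(P,Q_Y)\gtrsim2^{-\log^*N}.$$

*The third coordinate has the same mean under all these measures.*

*Proof.* Take the block of Proposition 6.1 with $\ell_*=C_*N^{1/d}$. Choose the constant $C_*\ge\ell_0$ so large that $V\ge4N/\rho$. Then $V\asymp N$ and $\log^*\ell\le\log^*N+O(1)$.

Assemble $K=2^d$ copies along the circuit $S=\{0,1\}$, with every slot and the output equal to $(1,0)$, and with $H=0$. Under sign $Y$, give the copies independent states of sign $Y$, and put $\xi:=\sum_j\xi_{\omega_j}$. There are $V'=KV$ elementary signs, and the leakage is at most $1/4$.

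For $e=\pm1$, formula (4.4) gives

$$T_{X'}(\xi-eKI\Delta')=\sum_jc(\omega_j)+T_Z\Big(YI\sum_j\Delta_j-eKI\Delta'\Big).\tag{6.1}$$

By (4.5), the last term is at most $2KI\zeta$ when $e=Y$. When $e=-Y$, it lies in $[2KI(A-\zeta),2KIA]$. Thus both values of (6.1) are $O(V)$, and the value at $e=-Y$ exceeds the value at $e=Y$ by at least $KIA$.

Let $\nu'$ be the sum of the translated measures $\nu$, a mass $3KI$ at each point of $Z$, and a mass $2$ at each terminal of each elementary block. Its total mass $\mathsf m$ satisfies $4V'\le\mathsf m\lesssim V$. Define

$$P:=\frac{\nu'+\xi}{\mathsf m},\qquad Q_e:=\frac{\nu'+eKI\Delta'}{\mathsf m}.$$

The measure $\mathsf mQ_e$ dominates the inflow of an optimal flow in (6.1). By Lemma 4.1, $P$ is a probability measure and $\mathrm{OT}_h(P,Q_e)$ equals (6.1) divided by $\mathsf m$. This proves the cost bounds. The assertion about means follows from (B5), since $x'_+-x'_-$ is parallel to $e_1$.

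It remains to prove (2.1). The measure $\mathsf mP$ is a fixed nonnegative measure plus, for each elementary block, a mass $2$ at the terminal selected by its sign. A draw from $P$ can therefore be generated by reading at most one sign. Each index is chosen with probability $2/\mathsf m\le1/V'$, independently of the state.

With a Poisson number of draws of mean $4N$, the indices are read independently, each with the same probability, which is at most $4N/V'\le\rho$. The Poisson sample can thus be simulated from the revealed signs, so its two mixture laws are within $1/4$ in total variation. The number of draws is independent of the state, and by Chebyshev's inequality it is at least $N$ with probability at least $1/2$. Keeping the first $N$ draws on this event gives (2.1). ∎

## 7 Separated classes and arbitrary sample sizes

*Proof of Theorem 2.4.* We apply Proposition 6.2 with $\beta=p\wedge2$ and with $c_0$ depending only on $p$. Put

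$$s:=\big(4\sqrt d\,C_1N^{1/d}\big)^{-1}.$$

This number does not depend on the choice of admissible cost. Dilation by $s$ maps the measures of Proposition 6.2 into $[0,1/(4\sqrt d)]^d$, a cube of diameter $1/4$.

*The range $1<p<2$.* Take $h(z)=|z|^p$ and dilate by $s$. Mix each $P$ with an atom at $e_1/2$, and each $Q_\pm$ with an atom at $3e_1/4$, giving the atoms weight $w:=(4r)^p\le1/2$. Denote the results by $\tilde P$ and $\tilde Q_\pm$.

The small cube and the pair of atoms both have diameter $1/4$, and they are at distance at least $1/4$ from each other. Each has equal mass under the two marginals. Mass transported between them can therefore be rematched within them at no extra cost. Hence

$$W_p^p(\tilde P,\tilde Q_\pm)=r^p+(1-w)s^p\,\mathrm{OT}_h(P,Q_\pm).$$

*The range $p\ge2$.* Put $\tau:=r/s$ and

$$b_\tau(z):=|z-\tau e_3|^p-\tau^p+p\tau^{p-1}z_3.$$

The eigenvalues of the Hessian of $|x|^p$ lie between $p|x|^{p-2}$ and $p(p-1)|x|^{p-2}$. Taylor's formula gives

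$$b_\tau(z)\asymp_p|z|^2\int_0^1(1-t)\,|tz-\tau e_3|^{p-2}\,dt\asymp_p|z|^2(\tau+|z|)^{p-2}.$$

The second comparison follows from homogeneity and compactness of $\{\tau+|z|=1\}$. For a suitable constant $C_p$, the cost

$$h:=\frac{b_\tau}{C_p(1+\tau)^{p-2}}$$

is therefore admissible with $\beta=2$, uniformly in $\tau$.

Let $\tilde P$ be the image of $P$ under $x\mapsto sx$, and let $\tilde Q_\pm$ be the image of $Q_\pm$ under $y\mapsto sy+re_3$. The linear term of $b_\tau$ integrates to zero under every coupling of $P$ and $Q_\pm$, because their third-coordinate means agree. Hence

$$W_p^p(\tilde P,\tilde Q_\pm)=r^p+C_ps^2(s+r)^{p-2}\,\mathrm{OT}_h(P,Q_\pm).$$

*Both ranges.* The transformed measures lie in $\mathcal P_d$, and (2.1) is preserved by data processing. In each case,

$$W_p^p(\tilde P,\tilde Q_\pm)=r^p+\Gamma\,\mathrm{OT}_h(P,Q_\pm),\qquad \Gamma\asymp s^\beta(s+r)^{p-\beta}.$$

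Since $\Gamma\lesssim s(s+r)^{p-1}$ and $(r+u)^p-r^p\ge u(r+u)^{p-1}$ for $u\ge0$, both distances lie in $[r,r+Cs]$. By the mean value theorem,

$$W_p(\tilde P,\tilde Q_{-Y})-W_p(\tilde P,\tilde Q_Y)\gtrsim\frac{\Gamma\,2^{-\log^*N}}{(r+Cs)^{p-1}}\asymp2^{-\log^*N}\psi_N(r).\qquad∎$$

*Proof of Theorems 2.2 and 2.3.* The upper bounds are in Theorem 2.1. For the lower bounds, note that $d>2p>2$ forces $d\ge3$. By symmetry, assume $n=N$. An estimator that knows $Q$ can simulate the second sample. It therefore suffices to treat randomized estimators that are given $Q$ exactly.

Take the family of Theorem 2.4, and put $g:=c\,2^{-\log^*N}\psi_N(r)$. Suppose an estimator has absolute risk at most $\mathcal R$ at every pair $(P,Q_\pm)$ in this family. Run it on the same sample with each of the two references, and guess the sign of the reference with the smaller estimate.

A wrong guess forces the two absolute errors to sum to at least $g$. Under either prior, it thus has probability at most $2\mathcal R/g$. By (2.1), the two error probabilities sum to at least $1/2$. Hence $\mathcal R\ge g/8$, which proves Theorem 2.3.

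Taking $r=0$ gives the absolute lower bound in Theorem 2.2. Jensen's inequality gives the squared one. ∎

## Conclusion

For $p>1$ and $d>2p$, the empirical Wasserstein distance is minimax optimal in absolute loss to within a factor $O(2^{\log^*N})$. This holds over all pairs on the cube and over each class $\{W_p\ge r\}$ with $0\le r\le1/8$. The enlargement of the sample size from $N$ to $N\log N$ does not occur in this range, even when one marginal is known.

The factor in our lower bound has a single source: each of at most $\log^*N+O(1)$ concealment steps halves the signal. We make no claim that this factor is optimal.

## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3):289–304, 1992.

[2] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis, Volume 1*. American Mathematical Society, 2000.

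[3] M. V. Churilov. Exact fixed-dimensional minimax theory for Wasserstein distance estimation. Preprint.

[4] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162(3–4):707–738, 2015.

[5] P. Gladbach, E. Kopfer, J. Maas, and L. Portinale. Homogenisation of dynamical optimal transport on periodic graphs. arXiv:2110.15321, 2021.

[6] P. Groisman, M. Jonckheere, and F. Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. arXiv:1810.09398, 2018.

[7] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10):6672–6706, 2018.

[8] K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

[9] T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.

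[10] T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34(1B):1108–1135, 2024.

[11] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4):2663–2688, 2022. Theorem numbering follows arXiv:1909.07513.

[12] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
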